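\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newcommand{\E}{\mathbb E}
\newcommand{\cE}{\mathcal E}
\newcommand{\cN}{\mathcal N}
\newcommand{\tr}{\operatorname{tr}}
\allowdisplaybreaks

\title{Target Variables Provably Accelerate Temporal-Difference Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Lee and He introduced target-based temporal-difference (TD) learning. They proved that \emph{averaging TD} converges asymptotically, and that \emph{periodic TD} needs $O(\epsilon^{-2}\ln\epsilon^{-1})$ samples, with constants that depend on the conditioning of the features. We show that, after any number $N$ of independent samples, suitably tuned averaging TD has mean-square value error
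\[
O\left(\frac{\|\theta_0-\theta^*\|^2}{(1-\gamma)N}+\frac{n\sigma_*^2}{(1-\gamma)^2N}\right),
\]
where $n$ is the number of features and $\sigma_*^2$ is the noise level at the solution. Neither the bound nor the step-sizes involve the conditioning. Periodic TD with an averaged inner loop has the same sample complexity, up to an additive term logarithmic in the accuracy.

The best previous conditioning-free $O(1/N)$ bound, proved for standard TD by Kobeissi and Berthier, has $(1-\gamma)^{-2}$ in the first term. We prove that this exponent is unavoidable for standard TD, for every deterministic schedule of step-sizes in $[0,2]$ and every deterministic weighted average of the iterates. Thus a target variable improves the worst-case sample complexity of TD-learning even in the on-policy setting, where it is not needed for stability.
\end{abstract}

\section{Introduction}

Deep reinforcement learning (RL) usually computes its bootstrapped targets from a second, slowly changing copy of the parameters. The copy is either refreshed periodically~\cite{mnih} or moved a small step toward the online parameters at each iteration~\cite{lillicrap}. Lee and He~\cite{leehe} isolated this mechanism in policy evaluation with linear function approximation, through three algorithms: averaging TD (A-TD), double TD (D-TD), and periodic TD (P-TD). They proved almost sure convergence of the first two and a sample complexity bound for the third, and left the finite-time behavior of A-TD open. Their simulations suggested that a target variable can make TD-learning more accurate, but their theorems do not establish such an advantage.

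To state the benchmark, let $\Delta$ be the Euclidean distance from the initial point to the solution, and let $\sigma_*^2$ be the largest conditional second moment of the TD error at the solution. Kobeissi and Berthier~\cite{kb} recently obtained the first $O(1/N)$ bound for standard TD that is independent of the conditioning of the features. With iterate averaging and a step-size of order $1-\gamma$, their bound on the mean-square value error has order
\begin{equation}\label{eq:kb}
\frac{\Delta^2}{(1-\gamma)^2N}+\frac{n\sigma_*^2}{(1-\gamma)^2N}.
\end{equation}

Our main result is a finite-time bound for A-TD (Theorem~\ref{thm:atd}). For a schedule that depends only on $\gamma$ and $N$, it bounds the error of the final target variable by
\begin{equation}\label{eq:main}
\frac{128\,\Delta^2}{(1-\gamma)N}+\frac{36\,n\sigma_*^2}{(1-\gamma)^2N}\qquad\text{for every }N\ge1,
\end{equation}
and $n$ may be replaced by an effective dimension. This removes a factor of the horizon $(1-\gamma)^{-1}$ from the first term of~\eqref{eq:kb}. A better analysis of standard TD cannot give the same gain: on a class of problems where~\eqref{eq:main} has order $(1-\gamma)^{-1}/N$, the worst-case error of standard TD has order at least $(1-\gamma)^{-2+1/n}/N$ (Theorem~\ref{thm:lower}). Finally, for P-TD with an averaged inner loop, we remove both the conditioning and the multiplicative logarithm from the sample complexity in~\cite{leehe} (Theorem~\ref{thm:ptd} and Proposition~\ref{prop:ptd}).

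\textbf{Related work.}
TD-learning originates in~\cite{sutton}, and its convergence with linear features was proved in~\cite{tvr}. Most finite-time analyses give either a conditioning-free rate $O(1/\sqrt N)$, or a rate $O(1/N)$ whose constants or burn-in depend on the smallest eigenvalue of the feature covariance~\cite{bhandari,gli,samsonov,leeorabona}. Variance reduction attains instance-optimal errors after a burn-in of this kind~\cite{llp}. Those results can be sharper than ours on well-conditioned problems, but they are not uniform over the features. The closest work is~\cite{kb}, which carries the least-squares result of Bach and Moulines~\cite{bm} over to TD. It also treats larger step-sizes, at the price of eigenvalue dependence, and reduces the dependence on the horizon under a spectral gap assumption, which we do not make. Its numerical constants are smaller than ours. Effective-dimension bounds for batch, regularized least-squares TD appear in~\cite{duan}.

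Much of the theory of target networks explains how they restore stability~\cite{zhang,chen,fellows,lee26}; a finite-time analysis of an averaged target within actor-critic is given in~\cite{barakat}. For tabular Q-learning, geometrically growing periods were shown in~\cite{weissmann,wille} to remove a logarithmic factor, and we use that idea for P-TD. We know of no earlier proof that a target variable improves on the worst-case rate of on-policy TD.

Several of our tools are borrowed. Lemma~\ref{lem:identity} is a form of the gradient-splitting identity~\cite{liu}. Lemma~\ref{lem:noise} is a standard covariance estimate for least squares~\cite{bm}, and Lemma~\ref{lem:lms} is the energy inequality of the least-mean-squares filter~\cite{clw,hsk}. Rates of order $1/((1-\gamma)k)$ are familiar from Q-learning~\cite{wainwright}. The link between geometric averaging and ridge regularization is from~\cite{neu}, and potentials weighted by an inverse covariance occur in~\cite{jain}. The new ingredients are the Lyapunov functions for the target-based recursions, the way they absorb the multiplicative noise, and the lower bound construction.

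\section{Preliminaries}

\paragraph{Notation}
We write $\|x\|$ for the Euclidean norm and $\|x\|_M^2:=x^\top Mx$ for $M\succeq0$. The order $\preceq$ is the semidefinite order, and $e_i$ is the $i$th coordinate vector. Initial points, step-sizes, and periods are deterministic.

\subsection{Markov Decision Process (MDP)}
Fix a finite MDP with discount factor $\gamma\in(0,1)$ and a policy $\pi$. Let $P^\pi$ be the induced transition matrix, let $d$ be a stationary distribution of $P^\pi$ with positive entries, and let $D:=\operatorname{diag}(d)$. We use the sampling model of~\cite{leehe,kb}.

\begin{assumption}\label{as:sampling}
A sampling oracle (SO) returns independent copies of $(s,r,s')$, where $s\sim d$, and $r$ and $s'$ are the reward and next state obtained by following $\pi$ from $s$. Moreover, $\E[r^2]<\infty$.
\end{assumption}

\subsection{Linear Function Approximation}
The value function is approximated by $\Phi\theta$, where $\Phi$ has rows $\phi(s)^\top$ and $\phi(s)\in\mathbb R^n$.

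\begin{assumption}\label{as:features}
The columns of $\Phi$ are linearly independent, and $\|\phi(s)\|\le1$ for all $s$.
\end{assumption}

Both assumptions hold throughout. For a sample, write $\phi:=\phi(s)$ and $\psi:=\phi(s)-\gamma\phi(s')$; a subscript $k$ refers to the $k$th sample. Define
\[
\Sigma:=\E[\phi\phi^\top]=\Phi^\top D\Phi,\qquad
A:=\E[\phi\psi^\top],\qquad
\cN(\lambda):=\tr\big(\Sigma(\Sigma+\lambda I)^{-1}\big).
\]
Then $0\prec\Sigma\preceq I$, and the \emph{effective dimension} satisfies $\cN(\lambda)\le\min\{n,1/\lambda\}$.

\subsection{Policy Evaluation Problem}
The solution of the projected Bellman equation is $\theta^*:=A^{-1}\E[r\phi]$; the matrix $A$ is invertible by Lemma~\ref{lem:identity}. We measure the value error
\[
\cE(\theta):=\|\Phi\theta-\Phi\theta^*\|_D^2=\|\theta-\theta^*\|_\Sigma^2 .
\]
The TD error at the solution and the noise level are
\[
\xi:=r-\psi^\top\theta^*,\qquad \sigma_*^2:=\max_s\E[\xi^2\mid s].
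\]
We have $\E[\xi\phi]=0$. We do not assume $\E[\xi\mid s]=0$, so the true value function need not lie in the span of the features.

\subsection{Standard TD-Learning}
For an online variable $\theta$ and a target variable $\theta'$, a sample gives the direction
\[
g(\theta;\theta'):=\phi(s)\big(r+\gamma\phi(s')^\top\theta'-\phi(s)^\top\theta\big).
\]
Standard TD identifies the two variables:
\begin{equation}\label{eq:td}
\theta_{k+1}=\theta_k+\alpha_kg_k(\theta_k;\theta_k).
\end{equation}

\section{Averaging TD-Learning (A-TD)}

A-TD is the recursion
\begin{equation}\label{eq:atd}
\theta_{k+1}=\theta_k+\alpha_kg_k(\theta_k;\theta'_k),\qquad
\theta'_{k+1}=\theta'_k+\alpha_k\delta_k(\theta_k-\theta'_k).
\end{equation}
This is Algorithm~2 of~\cite{leehe}, except that the tracking parameter $\delta_k$ may vary with $k$. Each step costs $O(n)$ operations. The output is the last target variable, with no projection or further averaging.

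\begin{theorem}\label{thm:atd}
Let $N\ge1$ and set $\delta_{-1}:=\delta_0$. Suppose that, for $0\le k<N$, the positive numbers $\alpha_k,\delta_k$ satisfy
\begin{equation}\label{eq:conditions}
\alpha_k\le\frac1{16},\qquad \alpha_k\delta_k\le\frac1{16},\qquad
0\le\frac1{\delta_k}-\frac1{\delta_{k-1}}\le(1-\gamma^2)\alpha_k .
\end{equation}
Then
\[
\E[\cE(\theta'_N)]\le\delta_{N-1}\left(2B_0+9\sigma_*^2\sum_{k=0}^{N-1}\alpha_k^2\delta_k\,\cN(\delta_k)\right),
\]
where $B_0:=\|\theta_0-\theta^*\|^2+2\|\theta_0-\theta'_0\|^2+\cE(\theta'_0)/\delta_0$.
\end{theorem}

The discount factor limits only how fast $\delta_k$ may decrease, and the online step-size can be a universal constant. The proof, in Appendix~\ref{app:atd}, uses a quadratic Lyapunov function in which $\delta_k$ plays the role of a ridge parameter. The next result gives two explicit schedules.

\begin{proposition}[Convergence Rate]\label{prop:atd}
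Let $\theta_0=\theta'_0$, $\Delta:=\|\theta'_0-\theta^*\|$, and $N\ge1$.
\begin{enumerate}
\item[(a)] Put $K:=32/(1-\gamma)$ and $\bar N:=N+K-1$. For any $\lambda\ge K/\bar N$, the schedule
\[
\alpha_k=\frac{K(k+K)}{16\lambda\bar N^2},\qquad \delta_k=\frac{\lambda\bar N^2}{(k+K)^2}
\]
gives
\[
\E[\cE(\theta'_N)]\le4\lambda\Delta^2+\frac{36\,\sigma_*^2\,\cN(\lambda)}{(1-\gamma)^2N}.
\]
In particular, $\lambda=K/\bar N$ gives the bound~\eqref{eq:main}.
\item[(b)] The schedule $\alpha_k=1/16$, $\delta_k=16/(16+(1-\gamma)(k+1))$, which does not depend on $N$, gives
\[
\E[\cE(\theta'_N)]\le\frac{66\,\Delta^2}{(1-\gamma)N}
+\frac{9\sigma_*^2}{(1-\gamma)^2N}\ln\det\Big(I+\frac{(1-\gamma)N}{16}\Sigma\Big).
\]
\end{enumerate}
\end{proposition}

In part (a), the online step-size increases linearly, while the target moves at the decreasing rate $\alpha_k\delta_k=2/((1-\gamma)(k+K))$. The same Lyapunov function also gives a rate for an arbitrary fixed $\delta$, the case considered in~\cite[Theorem~1]{leehe}.

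\begin{proposition}\label{prop:fixed}
Let $\delta_k=\delta>0$ for all $k$. Put $\rho:=(1-\gamma)\min\{\delta,\lambda_{\min}(\Sigma)\}/48$, $k_0:=32\max\{1,\delta\}/\rho$, and $\alpha_k:=2/(\rho(k+k_0))$. Then
\[
\E\|\theta'_N-\theta^*\|^2\le\frac{2\max\{k_0B_0,\,18\sigma_*^2/\rho^2\}}{N+k_0}.
\]
\end{proposition}

Both propositions are proved in Appendix~\ref{app:rates}.

\begin{remark}\label{rem:tight}
Neither term of~\eqref{eq:main} can be improved in order. For $N\ge(1-\gamma)^{-1}$, there is a noiseless problem on which A-TD has error at least $\Delta^2/(8(1-\gamma)N)$ whenever $\alpha_k,\alpha_k\delta_k\in[0,1]$. The second term is needed by every estimator: a bound of the form~\eqref{eq:main}, valid for all problems and all $N$, must have second constant at least $1/2$. See Appendix~\ref{app:rates}.
\end{remark}

\section{Standard TD and Double TD-Learning (D-TD)}

We next show that standard TD cannot achieve~\eqref{eq:main}. The step-sizes and averaging weights below may be tuned to $n$, $\gamma$, $N$, and the noise bound $\sigma$, and need not be monotone.

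\begin{theorem}\label{thm:lower}
For every $n\ge2$ there is $c_n>0$ with the following property. Let $\gamma\in[1/2,1)$, $\sigma\in(0,1]$, and $N\ge16(1-\gamma)^{-n-1}$. Fix step-sizes $\alpha_0,\dots,\alpha_{N-1}\in[0,2]$ and nonnegative weights $\omega_0,\dots,\omega_N$ that sum to one. Run~\eqref{eq:td} from $\theta_0=0$ and put $\hat\theta:=\sum_k\omega_k\theta_k$. Then there is a problem with an ergodic chain, at most $n$ features, $\|\theta^*\|\le1$, and $\sigma_*\le\sigma$, for which
\[
\E[\cE(\hat\theta)]\ge\frac{c_n\,\sigma^{2/n}}{(1-\gamma)^2N}.
\]
\end{theorem}

Take $\sigma^2=1-\gamma$, which balances the two terms of~\eqref{eq:main}. Over this class of problems, the worst-case errors satisfy
\[
\text{A-TD:}\quad\le\frac{128+36n}{(1-\gamma)N},
\qquad\qquad
\text{standard TD:}\quad\ge\frac{c_n}{(1-\gamma)^{2-1/n}N}.
\]
For fixed $n$, their ratio grows at least as fast as $(1-\gamma)^{-1+1/n}$. The theorem also rules out, for standard TD, any bound of the form~\eqref{eq:kb} with first denominator $(1-\gamma)^{2-\nu}N$, where $\nu>0$. To see this, take $n=2$ and $\sigma^2=(1-\gamma)^\nu$, and let $\gamma\to1$.

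The proof is in Appendix~\ref{app:lower}, and its mechanism is as follows. With step-size $\alpha$, a slowly contracting coordinate fluctuates with variance of order $\alpha\sigma^2/(1-\gamma)$. Through the bootstrapped target, these fluctuations act as reward noise for a rarer feature. A chain of increasingly rare features therefore multiplies the noise by $\alpha/(1-\gamma)$ at every link. Standard TD must either accept this amplification or use small steps and forget its initial point slowly.

When D-TD~\cite[Algorithm~3]{leehe} starts from $\theta_0=\theta'_0$, its two variables remain equal and follow~\eqref{eq:td}, as Lee and He observed. Theorem~\ref{thm:lower} therefore applies to it as well.

\section{Periodic TD-Learning (P-TD)}

In cycle $k$, P-TD freezes the target and takes $L_k$ stochastic gradient steps. We change the inner routine of~\cite[Algorithm~4]{leehe} in two ways: its step-size $\beta_k$ is constant within the cycle, and it returns the average of its iterates. With a fresh sample at each step, the algorithm is
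\begin{equation}\label{eq:ptd}
\theta_{k,0}=\theta'_k,\qquad
\theta_{k,t+1}=\theta_{k,t}+\beta_kg_{k,t}(\theta_{k,t};\theta'_k),\qquad
\theta'_{k+1}=\frac1{L_k}\sum_{t=0}^{L_k-1}\theta_{k,t}.
\end{equation}
The analysis in~\cite{leehe} requires each subproblem to be solved to a prescribed accuracy, and uses its strong convexity to do so. The next theorem imposes no such requirement.

\begin{theorem}\label{thm:ptd}
Let $\beta_k\in(0,1/16]$ and the integers $L_k\ge2$ be nondecreasing in $k$, and put $\zeta_k:=\beta_k(L_k-1)/2$. Suppose that $\zeta_k-\zeta_{k-1}\le(1-\gamma)\zeta_k/4$ for $1\le k<T$. Then, with $\Delta:=\|\theta'_0-\theta^*\|$,
\[
\E[\cE(\theta'_T)]\le\frac1{\zeta_{T-1}}\left((1+2\zeta_0)\Delta^2
+\frac92\sigma_*^2\sum_{k=0}^{T-1}\beta_k\,\cN\Big(\frac1{\beta_kL_k}\Big)\right).
\]
\end{theorem}

Letting the step-sizes and the periods grow geometrically gives the following bound.

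\begin{proposition}[Sample Complexity]\label{prop:ptd}
Given $\epsilon>0$, put
\[
M:=\max\left\{2,\ \frac{34\Delta^2}{\epsilon^2}+\frac{72n\sigma_*^2}{(1-\gamma)\epsilon^2}\right\}.
\]
There is a schedule, depending only on $M$ and $\gamma$, for which~\eqref{eq:ptd} achieves $\E[\cE(\theta'_T)]\le\epsilon^2$ with
\[
O\left(\frac{\Delta^2}{(1-\gamma)\epsilon^2}+\frac{n\sigma_*^2}{(1-\gamma)^2\epsilon^2}+\frac{\ln M}{(1-\gamma)^2}\right)
\]
SO calls, where the implied constant is universal.
\end{proposition}

By comparison, \cite[Proposition~2]{leehe} gives $O(\epsilon^{-2}\ln\epsilon^{-1})$ calls, with inverse powers of $\lambda_{\min}(\Sigma)$ in the constant and with step-sizes that depend on $\lambda_{\min}(\Sigma)$. The proofs are in Appendices~\ref{app:ptd} and~\ref{app:complexity}.

\section{Conclusion}

A slowly moving target allows the online variable to take steps of constant size without the noise amplification that such steps cause in standard TD. This gives conditioning-free rates for A-TD and P-TD that standard TD cannot match under any deterministic schedule in $[0,2]$. Our results concern mean-square error under independent on-policy sampling. They leave open (1) bounds for a single Markovian trajectory; (2) exponential tail bounds; and (3) whether data-dependent step-sizes allow standard TD to escape Theorem~\ref{thm:lower}.

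\clearpage
\appendix
\begin{center}{\huge Appendix}\end{center}

\section{Proof of Theorem~\ref{thm:atd}}\label{app:atd}

We begin with three elementary lemmas, which are also used for P-TD. For a fixed vector $z$, let $b(z):=(\E[(\psi^\top z)^2])^{1/2}$.

\begin{lemma}\label{lem:identity}
For all $x,z\in\mathbb R^n$,
\[
2z^\top Az=(1-\gamma^2)\|z\|_\Sigma^2+b(z)^2,\qquad |x^\top Az|\le\|x\|_\Sigma\,b(z).
\]
\end{lemma}
\begin{proof}
Put $X=\phi(s)^\top z$ and $Y=\phi(s')^\top z$. By stationarity, $\E X^2=\E Y^2=\|z\|_\Sigma^2$. Now take expectations in $2X(X-\gamma Y)=X^2-\gamma^2Y^2+(X-\gamma Y)^2$. The second claim is the Cauchy--Schwarz inequality.
\end{proof}

\begin{lemma}\label{lem:noise}
Let $\alpha_k,\tau_k\in[0,1/16]$, $u_0=0$, and $u_{k+1}=(1-\tau_k)u_k+\alpha_k\phi_k(\xi_k-\phi_k^\top u_k)$. For every deterministic $M\succeq0$,
\[
\E\big[\|\phi_k\|_M^2(\xi_k-\phi_k^\top u_k)^2\big]\le\tfrac{30}{29}\sigma_*^2\tr(M\Sigma).
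\]
\end{lemma}
\begin{proof}
Write $u_{k+1}=C_ku_k+\alpha_k\xi_k\phi_k$ with $C_k:=(1-\tau_k)I-\alpha_k\phi_k\phi_k^\top$. The vector $u_k$ is independent of sample $k$, and $\E[\xi\phi]=0$, so $\E u_k=0$ by induction. Consequently, every term that is linear in $u_k$, with coefficients depending only on sample $k$, has mean zero. Since $\|\phi_k\|\le1$,
\[
\E[C_k^2]\preceq I-\alpha_k(2-2\tau_k-\alpha_k)\Sigma\preceq I-\tfrac{29}{16}\alpha_k\Sigma .
\]
If $\E[u_ku_k^\top]\preceq(\sigma_*^2/29)I$, it follows that
\[
\E[u_{k+1}u_{k+1}^\top]\preceq\frac{\sigma_*^2}{29}\E[C_k^2]+\alpha_k^2\sigma_*^2\Sigma\preceq\frac{\sigma_*^2}{29}I .
\]
So this covariance bound holds for all $k$, and $\E[(\xi_k-\phi_k^\top u_k)^2\mid s_k]\le\sigma_*^2+\sigma_*^2/29$. Multiply by $\|\phi_k\|_M^2$ and take expectations.
\end{proof}

\begin{lemma}\label{lem:lms}
Let $\alpha,\tau\in[0,1/16]$, $\|\phi\|\le1$, $p\in\mathbb R$, $v\in\mathbb R^n$, and $h:=p+\phi^\top v$. Then
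\[
\|(1-\tau)v-\alpha h\phi\|^2\le(1-\tau)\|v\|^2-\tfrac78\alpha h^2+\alpha p^2 .
\]
\end{lemma}
\begin{proof}
The left side is at most $(1-\tau)^2\|v\|^2-2(1-\tau)\alpha h(h-p)+\alpha^2h^2$. Use $2h(h-p)\ge h^2-p^2$ and $1-\tau-\alpha\ge7/8$.
\end{proof}

We now introduce the Lyapunov function. For $\delta>0$, let $Q_\delta:=\delta(\Sigma+\delta I)^{-1}$, so that $Q_\delta\preceq I$ and $Q_\delta^{-1}=I+\Sigma/\delta$. Define
\[
U_\delta(z,w):=\|z\|^2_{Q_\delta^{-1}}+2z^\top w+2\|w\|_{Q_\delta}^2
=\tfrac12\|z\|^2_{Q_\delta^{-1}}+\tfrac12\|z+2Q_\delta w\|^2_{Q_\delta^{-1}} .
\]
The second expression gives
\begin{equation}\label{eq:Ulower}
2U_\delta(z,w)\ge\|z\|^2+\|z\|_\Sigma^2/\delta .
\end{equation}
Since $Q_\delta$ is increasing in $\delta$, the first gives
\begin{equation}\label{eq:Uchange}
U_{\delta'}(z,w)\le U_\delta(z,w)+(1/\delta'-1/\delta)\|z\|_\Sigma^2\qquad\text{for }\delta'\le\delta .
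\end{equation}

\begin{lemma}[One-step decrease]\label{lem:drift}
Let $\alpha,\delta>0$ with $\tau:=\alpha\delta\le1/16$. Fix $z,w$, and let $g$ be a square-integrable random vector with mean $-Az-\Sigma w$. Then
\begin{multline*}
\E\,U_\delta\big(z+\tau w,\,(1-\tau)w+\alpha g\big)\\
\le U_\delta(z,w)-\alpha(1-\gamma^2)\|z\|_\Sigma^2-\tfrac27\alpha\,b(z)^2-\tfrac1{16}\tau\|w\|^2+2\alpha^2\E\|g\|_{Q_\delta}^2 .
\end{multline*}
\end{lemma}
\begin{proof}
Write $Q=Q_\delta$, $H=\Sigma+\delta I$, $b=b(z)$, and $y=\sqrt\delta\,\|w\|$. Note that $QH=\delta I$. Since $\delta^2\mu/(\mu+\delta)^2\le\delta/4$ for $\mu\ge0$, we have $Q\Sigma Q\preceq(\delta/4)I$. Lemma~\ref{lem:identity} then gives
\begin{equation}\label{eq:cross}
4|w^\top QAz|\le2by .
\end{equation}
The increment of $(z,w)$ is $\alpha(\delta w,\,g-\delta w)$, and $\E[g-\delta w]=-Az-Hw$. In the expansion of the quadratic form $U_\delta$, the linear term has mean
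\begin{align*}
&2\alpha\delta(Q^{-1}z+w)^\top w-2\alpha(z+2Qw)^\top(Az+Hw)\\
&\qquad=-\alpha\big(2z^\top Az+2y^2+4w^\top QAz\big)\\
&\qquad\le-\alpha\big((1-\gamma^2)\|z\|_\Sigma^2+b^2+2y^2-2by\big).
\end{align*}
The quadratic term has mean
\begin{align*}
&\alpha^2\big(\delta\|w\|_H^2-2\delta w^\top(Az+Hw)+2\E\|g-\delta w\|_Q^2\big)\\
&\qquad=2\alpha^2\E\|g\|_Q^2+\alpha\tau\big(-\|w\|_\Sigma^2-2w^\top Az-y^2+4w^\top QAz+w^\top Q(4\Sigma+2\delta I)w\big)\\
&\qquad\le2\alpha^2\E\|g\|_Q^2+\alpha\tau\,(b^2+3y^2+2by).
\end{align*}
The last step uses~\eqref{eq:cross}, the bound $-\|w\|_\Sigma^2-2w^\top Az\le b^2$ from Lemma~\ref{lem:identity}, and $Q(4\Sigma+2\delta I)\preceq4\delta I$. Finally, since $\tau\le1/16$ and $34by\le\frac{289}{28}b^2+28y^2$,
\[
b^2+2y^2-2by-\tau(b^2+3y^2+2by)\ge\frac{15b^2+29y^2-34by}{16}\ge\frac{131}{448}b^2+\frac{y^2}{16}.
\]
The claim follows because $131/448\ge2/7$ and $\alpha y^2=\tau\|w\|^2$.
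\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:atd}]
Put $z_k:=\theta'_k-\theta^*$, $w_k:=\theta_k-\theta'_k$, and $\tau_k:=\alpha_k\delta_k$. Then~\eqref{eq:atd} reads
\[
z_{k+1}=z_k+\tau_kw_k,\qquad w_{k+1}=(1-\tau_k)w_k+\alpha_kg_k,\qquad
g_k=\phi_k(\xi_k-\psi_k^\top z_k-\phi_k^\top w_k).
\]
Given the past, $g_k$ has mean $-Az_k-\Sigma w_k$, so Lemma~\ref{lem:drift} applies conditionally.

To control its last term, split $w_k=u_k+v_k$, with $u_k$ as in Lemma~\ref{lem:noise}. Then $v_0=w_0$ and
\[
v_{k+1}=(1-\tau_k)v_k-\alpha_kh_k\phi_k,\qquad h_k:=\psi_k^\top z_k+\phi_k^\top v_k,
\]
while $g_k=\phi_k(\xi_k-\phi_k^\top u_k)-h_k\phi_k$. We have $\tr(Q_\delta\Sigma)=\delta\cN(\delta)$, $\|\phi_k\|_{Q_\delta}\le1$, and $4\alpha_k\le1/4$. Hence Lemma~\ref{lem:noise} and $120/29\le9/2$ give
\begin{equation}\label{eq:gnoise}
2\alpha_k^2\E\|g_k\|^2_{Q_{\delta_k}}\le\tfrac92\sigma_*^2\alpha_k^2\delta_k\cN(\delta_k)+\tfrac14\alpha_k\E h_k^2 .
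\end{equation}
Apply Lemma~\ref{lem:lms} with $p=\psi_k^\top z_k$. Since $z_k$ is independent of sample $k$,
\begin{equation}\label{eq:venergy}
\tfrac27\E\|v_{k+1}\|^2\le\tfrac27(1-\tau_k)\E\|v_k\|^2-\tfrac14\alpha_k\E h_k^2+\tfrac27\alpha_k\E\,b(z_k)^2 .
\end{equation}

Define $\Psi_k:=\E[U_{\delta_{k-1}}(z_k,w_k)+\frac27\|v_k\|^2]$. Add~\eqref{eq:venergy} to the inequality of Lemma~\ref{lem:drift}, and use~\eqref{eq:gnoise} and~\eqref{eq:Uchange}. The terms in $h_k^2$ and $b(z_k)^2$ cancel, leaving
\begin{equation}\label{eq:master}
\begin{aligned}
\Psi_{k+1}\le\Psi_k&-\Big((1-\gamma^2)\alpha_k-\frac1{\delta_k}+\frac1{\delta_{k-1}}\Big)\E\|z_k\|_\Sigma^2\\
&-\tau_k\E\big[\tfrac1{16}\|w_k\|^2+\tfrac27\|v_k\|^2\big]+\tfrac92\sigma_*^2\alpha_k^2\delta_k\cN(\delta_k).
\end{aligned}
\end{equation}
By~\eqref{eq:conditions}, both subtracted terms are nonnegative. Since $Q_{\delta_0}\preceq I$,
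\[
\Psi_0\le\|z_0+w_0\|^2+\tfrac97\|w_0\|^2+\|z_0\|_\Sigma^2/\delta_0\le B_0 .
\]
Sum~\eqref{eq:master} over $k<N$ and use $\E\|z_N\|_\Sigma^2\le2\delta_{N-1}\Psi_N$, which follows from~\eqref{eq:Ulower}.
\end{proof}

\section{Proofs of Propositions~\ref{prop:atd} and~\ref{prop:fixed} and Remark~\ref{rem:tight}}\label{app:rates}

\begin{proof}[Proof of Proposition~\ref{prop:atd}]
(a) For $k<N$ we have $K\le k+K\le\bar N$, and by hypothesis $\lambda\bar N\ge K$. Hence $\alpha_k\le1/16$ and $\alpha_k\delta_k=K/(16(k+K))\le1/16$. Also,
\[
0\le\frac1{\delta_k}-\frac1{\delta_{k-1}}\le\frac{2(k+K)}{\lambda\bar N^2}=(1-\gamma)\alpha_k,
\]
so~\eqref{eq:conditions} holds. Next, $1/\delta_0\le K/\bar N\le1$, which gives $B_0\le2\Delta^2$. Finally, $\delta_{N-1}=\lambda$, $\cN(\delta_k)\le\cN(\lambda)$, and $\lambda\alpha_k^2\delta_k=4/((1-\gamma)^2\bar N^2)$. Substitute into Theorem~\ref{thm:atd} and use $\bar N\ge N$.

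(b) Put $\nu:=(1-\gamma)/16$, so that $1/\delta_k=1+\nu(k+1)$. Then~\eqref{eq:conditions} holds, $\delta_{N-1}\le1/(\nu N)$, and $B_0\le\frac{33}{16}\Delta^2$. The function $f(x):=\tr(\Sigma(I+x\Sigma)^{-1})$ is decreasing, and $\delta\cN(\delta)=f(1/\delta)$. Therefore
\[
\sum_{k<N}\delta_k\cN(\delta_k)\le\frac1\nu\int_0^{\nu N}f(x)\,dx=\frac1\nu\ln\det(I+\nu N\Sigma),
\]
and Theorem~\ref{thm:atd} gives the claim.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:fixed}]
The choice of $k_0$ ensures~\eqref{eq:conditions}. With $m:=\min\{\delta,\lambda_{\min}(\Sigma)\}$, we have $U_\delta(z,w)\le(4/m)\|z\|_\Sigma^2+3\|w\|^2$. Since $\delta\cN(\delta)\le1$, inequality~\eqref{eq:master} implies
\[
\Psi_{k+1}\le(1-\rho\alpha_k)\Psi_k+\tfrac92\sigma_*^2\alpha_k^2 .
\]
Let $C:=\max\{k_0B_0,18\sigma_*^2/\rho^2\}$ and $t:=k+k_0$. If $\Psi_k\le C/t$, then $\Psi_{k+1}\le C(t-1)/t^2\le C/(t+1)$. Induction and~\eqref{eq:Ulower} finish the proof.
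\end{proof}

\begin{proof}[Proof of Remark~\ref{rem:tight}]
Let $\kappa:=1-\gamma$. Consider a single state with $\phi=\sqrt\mu$ and $r=\kappa\sqrt\mu$, where $\mu=1/(2\kappa N)$. Then $\theta^*=1$ and $\sigma_*=0$. Start both variables at zero. The errors $x_k=1-\theta_k$ and $x'_k=1-\theta'_k$ satisfy $x_{k+1}=(1-\alpha_k\mu)x_k+\alpha_k\mu\gamma x'_k$, and $x'_{k+1}$ is a convex combination of $x_k$ and $x'_k$. By induction, $\min\{x_k,x'_k\}\ge(1-\kappa\mu)^k$. So $x'_N\ge1/2$ and $\cE(\theta'_N)\ge1/(8\kappa N)$.

For the second claim we use the example from the sharpness result of~\cite{kb}. Take $n$ absorbing states, uniform $d$, features $\phi(s)=e_s$, and Gaussian rewards with mean $\kappa\theta^*_s$ and variance $\sigma_*^2$. Give the coordinates of $\theta^*$ independent centered Gaussian priors of variance $V:=n\sigma_*^2/(\kappa^2N)$. If state $s$ is sampled $N_s$ times, the posterior variance of $\theta^*_s$ is $(1/V+N_s\kappa^2/\sigma_*^2)^{-1}$. Its mean is at least $V/2$ by Jensen's inequality, so every estimator has Bayes risk at least $V/2$. Averaging a bound of the form~\eqref{eq:main}, with constants $C_1,C_2$ and initial point zero, over the prior gives $1/2\le C_1n/(\kappa N)+C_2$. Let $N\to\infty$.
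\end{proof}

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

Put
\[
\kappa:=1-\gamma,\qquad S_k:=\sum_{j<k}\alpha_j,\qquad
\bar S:=\kappa N\sigma^{-2/n},\qquad
E_0:=\frac1{\kappa\bar S}=\frac{\sigma^{2/n}}{\kappa^2N}.
\]
The hypotheses give $\kappa\le1/2$ and $\bar S\ge16\kappa^{-n}$. Let $R$ be the supremum of $\E[\cE(\hat\theta)]$ over the problems allowed in the theorem. It suffices to bound $R/E_0$ below by a positive constant depending only on $n$. We repeatedly use $\prod_j(1-x_j)\ge1-\sum_jx_j$ for $x_j\in[0,1]$.

\paragraph{Step 1: weight on early iterates causes bias.}
Take a single state with $\phi=\sqrt\mu$ and $r=\kappa\sqrt\mu$, where $\mu=1/(2\kappa\bar S)\le1$. Then $\theta^*=1$, $\sigma_*=0$, and $1-\theta_k=\prod_{j<k}(1-\alpha_j\kappa\mu)$. This product is nonnegative, and it is at least $1/2$ if $S_k\le\bar S$. Hence
\begin{equation}\label{eq:early}
R\ge\tfrac18F_0^2E_0,\qquad F_0:=\sum_{k:\,S_k\le\bar S}\omega_k .
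\end{equation}

\paragraph{Step 2: a chain of rare features.}
Fix $S\ge\bar S$ such that $F(S):=\sum_{k:\,S<S_k\le2S}\omega_k$ is positive. For $1\le i\le n$, put
\[
\ell_i:=S\kappa^{n-i},\qquad p_i:=\frac1{8\kappa\ell_i}.
\]
Then $2^{i+4}\le\ell_i\le S$, $p_{i+1}=\kappa p_i$ for $i<n$, and $\sum_ip_i\le2p_1<1$. Set $p_{n+1}:=0$ and $e_0:=0$.

For $1\le i\le n$ and $x\in\{-1,1\}$, create a state $(i,x)$ with probability $p_i/2$ and feature vector
\[
\phi(i,x):=(e_i+xe_{i-1})/\sqrt2 .
\]
From $(i,x)$ the chain moves to $(i,x')$, where $x'$ is a uniform sign. One additional absorbing state, with feature vector zero, carries the remaining probability. Rewards are uniform on $\{-\sigma,\sigma\}$ and independent of the states. Thus $\theta^*=0$ and $\sigma_*=\sigma$.

This chain is reducible. Replacing $P^\pi$ by $(1-\iota)P^\pi+\iota\mathbf 1d^\top$ with $\iota>0$ makes it ergodic and preserves $d$, $\Sigma$, $\theta^*$, and $\sigma_*$. For fixed $N$, the risk $\E[\cE(\hat\theta)]$ is a polynomial in $\iota$. So the risk at $\iota=0$ is at most $R$, and we work with $\iota=0$.

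Averaging over the signs shows that $\Sigma$ and $A$ are diagonal, with
\[
\Sigma_{ii}=\frac{p_i+p_{i+1}}2,\qquad A_{ii}=\frac{\kappa p_i+p_{i+1}}2\le\frac1{8\ell_i}.
\]
Write $\theta_{k+1}=(I-\alpha_kA)\theta_k+\alpha_k\eta_k$, where the $\eta_k$ are martingale differences. With superscripts denoting coordinates,
\begin{equation}\label{eq:unroll}
\theta_k^{(i)}=\sum_{j<k}\alpha_j\Big(\prod_{j<l<k}(1-\alpha_lA_{ii})\Big)\eta_j^{(i)} .
\end{equation}
The summands are orthogonal in $L^2$, and every factor $1-\alpha_lA_{ii}$ lies in $[0,1]$.

Given the past and the current state $(i,x)$, the $i$th coordinate of the TD direction has variance $\sigma^2/2+\gamma^2(\theta_k^{(i-1)})^2/4$, where $\theta_k^{(0)}:=0$. The law of total variance and $\gamma\ge1/2$ give
\begin{equation}\label{eq:amplify}
\E(\eta_k^{(i)})^2\ge p_i\Big(\frac{\sigma^2}2+\frac1{16}\E(\theta_k^{(i-1)})^2\Big).
\end{equation}

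\paragraph{Step 3: amplification along the chain.}
Call $\sum_{j\in J}\alpha_j$ the \emph{mass} of an index set $J$. Put $\bar\alpha:=S/(2N)$, $\varrho:=\bar\alpha/\kappa$, and
\[
J_1:=\{j<N:\ S_j\le S,\ \alpha_j\ge\bar\alpha\}.
\]
Since $F(S)>0$, the set $\{j<N:S_j\le S\}$ has mass greater than $S$. Hence $J_1$ has mass at least $S-N\bar\alpha=S/2$. Define $\chi_1:=1/2$ and $\chi_{i+1}:=2^{-i-12}\chi_i$.

\medskip\noindent\textbf{Claim.} There are sets $J_1\supseteq\dots\supseteq J_n$ such that $J_i$ has mass at least $2^{-i}S$, and
\[
\E(\eta_j^{(i)})^2\ge\chi_ip_i\sigma^2\varrho^{i-1}\qquad\text{for all }j\in J_i .
\]

For $i=1$ this follows from~\eqref{eq:amplify}. Given $J_i$ with $i<n$, divide it into blocks according to the value of $\lfloor S_j/\ell_i\rfloor$. There are at most $2S/\ell_i$ blocks. In each block, delete indices in increasing order until the deleted mass is at least $2^{-i-3}\ell_i$ or the block is empty. Let $J_{i+1}$ consist of the remaining indices. Since $\alpha_j\le2\le2^{-i-3}\ell_i$, each block loses mass at most $2^{-i-2}\ell_i$. So $J_{i+1}$ has mass at least $2^{-i-1}S$.

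Let $k\in J_{i+1}$. The deleted indices $j$ of its block precede $k$ and have total mass at least $2^{-i-3}\ell_i$. Each satisfies $S_k-S_j\le\ell_i$, so its product in~\eqref{eq:unroll} is at least $1/2$. Using $\alpha_j^2\ge\bar\alpha\alpha_j$ and $\bar\alpha\ell_ip_i=\varrho/8$, we get
\[
\E(\theta_k^{(i)})^2\ge\tfrac14\,\bar\alpha\,2^{-i-3}\ell_i\cdot\chi_ip_i\sigma^2\varrho^{i-1}=2^{-i-8}\chi_i\sigma^2\varrho^i .
\]
Inequality~\eqref{eq:amplify} now proves the claim for $i+1$.

\paragraph{Step 4: weight on late iterates causes variance.}
If $j\in J_n$ and $S<S_k\le2S$, then $j<k$, and the product in~\eqref{eq:unroll} for $i=n$ is at least $1-2SA_{nn}\ge1/2$. So the coefficient of $\eta_j^{(n)}$ in $\hat\theta^{(n)}$ is at least $\alpha_jF(S)/2$. By orthogonality,
\[
\E(\hat\theta^{(n)})^2\ge\tfrac14F(S)^2\,\bar\alpha\,2^{-n}S\cdot\chi_np_n\sigma^2\varrho^{n-1}=2^{-n-5}\chi_nF(S)^2\sigma^2\varrho^n .
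\]
We have $\Sigma_{nn}=1/(16\kappa S)$ and $\sigma^2\varrho^n=2^{-n}(S/\bar S)^n$. With $\chi:=2^{-2n-9}\chi_n$, it follows that
\begin{equation}\label{eq:late}
R\ge\chi\,F(S)^2\,(S/\bar S)^{n-1}E_0\qquad\text{for all }S\ge\bar S ,
\end{equation}
the case $F(S)=0$ being trivial. Finally, \eqref{eq:early}, \eqref{eq:late}, and $n\ge2$ give
\[
1=F_0+\sum_{m\ge0}F(2^m\bar S)\le\sqrt{R/E_0}\,\Big(\sqrt8+\chi^{-1/2}\sum_{m\ge0}2^{-m/2}\Big).
\]
The last factor is finite and depends only on $n$. \qed

\section{Proof of Theorem~\ref{thm:ptd}}\label{app:ptd}

In expectation, one cycle of~\eqref{eq:ptd} is a preconditioned TD step. We first study the preconditioner. For $\beta\in(0,1/16]$ and $L\ge2$, define
\[
G_m:=\beta\sum_{l=0}^{m-1}(I-\beta\Sigma)^l,\qquad
W:=\frac1L\sum_{m=0}^{L-1}G_m,\qquad \zeta:=\frac{\beta(L-1)}2,
\]
where $G_0=0$.

\begin{lemma}\label{lem:W}
We have $G_m\preceq2W$ for $m<L$, $W\preceq\zeta I$, and
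\[
\Sigma+\frac1{\beta L}I\preceq W^{-1}\preceq2\Sigma+\frac1\zeta I .
\]
If $W',\zeta'$ correspond to $\beta'\in[\beta,1/16]$ and $L'\ge L$, and $\zeta'\le2\zeta$, then
\[
\zeta'(W')^{-1}\preceq\zeta W^{-1}+4(\zeta'-\zeta)\Sigma .
\]
\end{lemma}
\begin{proof}
All these matrices are functions of $\Sigma$, so we may replace $\Sigma$ by a scalar $\mu\in(0,1]$. Put $x=\beta\mu$ and $x'=\beta'\mu$. The bound $G_m\le\beta m$ gives $W\le\zeta$. The terms $(1-x)^l$ decrease, so $G_m+G_{L-1-m}\ge G_{L-1}$. Averaging over $m$ gives $2W\ge G_{L-1}\ge G_m$. From $1-(1-x)^m\ge mx/(1+mx)$ we obtain
\[
W\ge\frac{G_{L-1}}2\ge\frac\zeta{1+2\zeta\mu},\qquad
\mu W=1-\frac{1-(1-x)^L}{Lx}\le\frac{Lx}{1+Lx}.
\]
These are the two bounds on $W^{-1}$.

For the comparison, first let $\zeta\mu\ge1/2$. Since $G_m=(1-(1-x)^m)/\mu$ increases in $m$ and $\beta$, we have $W'\ge W$. Thus
\[
\zeta'/W'-\zeta/W\le(\zeta'-\zeta)(2\mu+1/\zeta)\le4(\zeta'-\zeta)\mu .
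\]

Now let $\zeta\mu<1/2$. Then $q:=W/\zeta\ge1/2$ and $q':=W'/\zeta'\ge1/3$. By the definition of $W$, we have $q=\E(1-x)^Y$, where $Y$ is the smaller element of a uniformly random two-element subset of $\{0,\dots,L-1\}$. Here $\E Y=(L-2)/3$, and $\mathbb P[Y\ge i]=(1-i/L)(1-i/(L-1))$ for $0\le i\le L-1$. This probability is nondecreasing in $L$, so the variable $Y'$ for $L'$ can be coupled with $Y$ so that $Y\le Y'$. Then
\[
(1-x)^Y-(1-x')^{Y'}\le Y(x'-x)+(Y'-Y)x'=Y'x'-Yx .
\]
Taking expectations gives $q-q'\le\frac13\big(x'(L'-2)-x(L-2)\big)\le\frac23(\zeta'-\zeta)\mu$. Since $qq'\ge1/6$, we conclude that $1/q'-1/q\le4(\zeta'-\zeta)\mu$.
\end{proof}

\begin{lemma}[One-cycle decrease]\label{lem:cycle}
Run one cycle of~\eqref{eq:ptd} with parameters $\beta,L$ from a fixed target $\theta^*+z$, and denote the next target by $\theta^*+z_+$. Then
\[
\E\|z_+\|^2_{W^{-1}}\le\|z\|^2_{W^{-1}}-(1-\gamma^2)\|z\|_\Sigma^2+\frac{9\sigma_*^2}{L}\,\cN\Big(\frac1{\beta L}\Big).
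\]
\end{lemma}
\begin{proof}
Let $w_t$ be the $t$th inner iterate minus the target. Put $g_t:=\phi_t(\xi_t-\psi_t^\top z-\phi_t^\top w_t)$ and $\eta_t:=g_t+Az+\Sigma w_t$. The $\eta_t$ are martingale differences, $w_0=0$, and $w_{t+1}=(I-\beta\Sigma)w_t+\beta(\eta_t-Az)$. Summing over $t$ gives
\[
z_+=z-WAz+\frac1L\sum_{t=0}^{L-1}G_{L-1-t}\,\eta_t .
\]
The matrices commute, so $G_mW^{-1}G_m\preceq4W$ by Lemma~\ref{lem:W}. Put $\Gamma:=b(z)^2-\|Az\|_W^2$. Orthogonality, Lemma~\ref{lem:identity}, and $\E\|\eta_t\|_W^2\le\E\|g_t\|_W^2$ yield
\begin{equation}\label{eq:cycle}
\E\|z_+\|^2_{W^{-1}}\le\|z\|^2_{W^{-1}}-(1-\gamma^2)\|z\|_\Sigma^2-\Gamma+\frac4{L^2}\sum_{t=0}^{L-1}\E\|g_t\|_W^2 .
\end{equation}

Split $w_t=u_t+v_t$ as in Appendix~\ref{app:atd}, now with $\alpha_t=\beta$ and $\tau_t=0$. Then $v_0=0$ and $v_{t+1}=v_t-\beta h_t\phi_t$, where $h_t:=\psi_t^\top z+\phi_t^\top v_t$. By Lemmas~\ref{lem:noise} and~\ref{lem:W},
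\[
\E\|g_t\|_W^2\le\tfrac{60}{29}\sigma_*^2\,\cN\big(1/(\beta L)\big)+2\zeta\,\E h_t^2 .
\]
Since $240/29\le9$ and $8\zeta/L\le4\beta\le1/4$, the last term of~\eqref{eq:cycle} is at most
\begin{equation}\label{eq:cyclenoise}
\frac{9\sigma_*^2}L\,\cN\Big(\frac1{\beta L}\Big)+\frac1{4L}\sum_{t=0}^{L-1}\E h_t^2 .
\end{equation}

Let $v^\circ:=-WAz$. Apply Lemma~\ref{lem:lms} to $v_t-v^\circ$ with $p=\psi_t^\top z+\phi_t^\top v^\circ$, take expectations, and sum over $t$. This gives
\begin{align*}
\frac7{8L}\sum_{t=0}^{L-1}\E h_t^2
&\le\E(\psi^\top z+\phi^\top v^\circ)^2+\frac{\|v^\circ\|^2}{\beta L}\\
&=b(z)^2-2\|Az\|_W^2+\|WAz\|^2_{\Sigma+I/(\beta L)}\le\Gamma,
\end{align*}
where the last step uses Lemma~\ref{lem:W}. So the second term of~\eqref{eq:cyclenoise} is at most $\Gamma$, and the claim follows from~\eqref{eq:cycle}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ptd}]
Let $z_k:=\theta'_k-\theta^*$, and let $W_k$ correspond to $(\beta_k,L_k)$. Put $P_k:=\zeta_kW_k^{-1}$ and $P_{-1}:=P_0$. The growth condition implies $\zeta_k\le2\zeta_{k-1}$, so Lemma~\ref{lem:W} gives $P_k\preceq P_{k-1}+(1-\gamma)\zeta_k\Sigma$. Apply Lemma~\ref{lem:cycle} conditionally on the earlier cycles and multiply by $\zeta_k$. Using $1-\gamma\le1-\gamma^2$ and $\zeta_k/L_k\le\beta_k/2$, we obtain
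\[
\E\|z_{k+1}\|_{P_k}^2\le\E\|z_k\|^2_{P_{k-1}}+\frac92\sigma_*^2\beta_k\,\cN\Big(\frac1{\beta_kL_k}\Big).
\]
Sum over $k<T$, and use $P_0\preceq(1+2\zeta_0)I$ and $P_{T-1}\succeq\zeta_{T-1}\Sigma$.
\end{proof}

\section{Proof of Proposition~\ref{prop:ptd}}\label{app:complexity}

Put $\nu:=(1-\gamma)/8$, $T:=1+\lceil\nu^{-1}\ln M\rceil$, and $q_k:=(1-\nu)^{T-1-k}$. Choose
\[
\beta_k:=q_k/16,\qquad L_k:=1+\lceil Mq_k+1/\nu\rceil\qquad(0\le k<T).
\]
Both sequences are nondecreasing, and
\[
L_{k-1}-1\ge(1-\nu)Mq_k+1/\nu\ge(1-\nu)(Mq_k+1/\nu+1)\ge(1-\nu)(L_k-1).
\]
Hence $\zeta_{k-1}\ge(1-\nu)^2\zeta_k\ge(1-2\nu)\zeta_k$, which is the growth condition of Theorem~\ref{thm:ptd}. Moreover,
\[
\zeta_{T-1}\ge\frac M{32},\qquad \frac{\zeta_0}{\zeta_{T-1}}\le q_0\le\frac1M,\qquad \sum_{k<T}\beta_k\le\frac1{2(1-\gamma)} .
\]
The theorem and $\cN\le n$ now give
\[
\E[\cE(\theta'_T)]\le\frac{34\Delta^2}M+\frac{72n\sigma_*^2}{(1-\gamma)M}\le\epsilon^2 .
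\]
The number of SO calls is at most
\[
\sum_{k<T}L_k\le\frac M\nu+T\Big(2+\frac1\nu\Big)=\frac{8M}{1-\gamma}+O\Big(\frac{\ln M}{(1-\gamma)^2}\Big),
\]
and substituting the value of $M$ proves the proposition. \qed

\end{document}
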